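\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Latency-Energy Trade-off of Hierarchical Federated Averaging:
Near-Tight Bounds for Strongly Convex Losses with Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated averaging (HierFAVG), training time and device energy are governed by the numbers of cloud rounds $R$, client uploads $U$ and local steps $K$. We determine, up to polylogarithmic factors, which triples are achievable when the cloud may run any randomized algorithm, while clients run plain gradient descent and edge servers only average. We assume full gradients, $\mu$-strongly convex and $\beta$-smooth losses with $Q$-Lipschitz Hessians, and uniform bounds $\delta$ and $\Delta$ on the client-edge and edge-cloud gradient divergences. With $\chi=\beta/\mu$, the conditions are $R\gtrsim\min\{\sqrt\chi,(Q\Delta/\mu^2)^{1/4}\}$, $RK\gtrsim\chi$ and $U\gtrsim\min\{\chi/R,(Q\delta/\mu^2)^{3/2}/R^5\}$. They are met simultaneously by a new algorithm, in which the cloud cancels the drift by differencing ordinary HierFAVG rounds. It converges linearly from any starting point with a fixed step size. The matching lower bounds hold in the worst case, at high accuracy and in high dimension, for step sizes at most $1/\beta$ and models received with finite precision. In this setting, edge averaging can shorten training polynomially, but it cannot save more than a polylogarithmic factor of device energy.
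\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that stay on the clients' devices \cite{McMahan}. A cloud server reaches many clients over a slow link, whereas an edge server reaches few clients over a fast one. Liu, Zhang, Song and Letaief \cite{Liu} combined the two in HierFAVG, where each edge averages its clients' models every $\kappa_1$ local steps and the cloud averages the edge models every $\kappa_1\kappa_2$ steps. They bounded the deviation from centralized training in terms of two gradient divergences, following \cite{WangJSAC}, and observed experimentally that the edge layer can save both time and energy. They left the best choice of $\kappa_1$ and $\kappa_2$ open.

Later work took three routes. The first sharpens the analysis of plain averaging, for hierarchies \cite{WangAAAI} and under second-order assumptions \cite{Patel24,Patel26}. With a fixed step size and non-IID data, plain averaging generally converges to the wrong point. The second route changes what the lower layers compute, through control variates \cite{Scaffold,Fang} or corrected local subproblems \cite{Kovalev}. The latter attain the round lower bound of \cite{AS} for similar Hessians. The third route changes only the server \cite{Reddi}. Khaled et al.\ \cite{Khaled} proved that an accelerated outer optimizer helps on IID data, and their noiseless rate corresponds to $RK\approx\chi$. For non-IID data, Mangold et al.\ \cite{Mangold} computed the leading term of the bias and cancelled that term by extrapolation.

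The third route is attractive because the cloud is the easiest layer to reprogram. It also raises questions about the architecture itself. Can the cloud remove the drift entirely and still profit from local training? How often should each layer then aggregate? And how much device energy does it cost to save a cloud round?

We answer these questions for full gradients and strongly convex, smooth losses with Lipschitz Hessians, under the gradient divergence bounds of \cite{Liu}. Theorem~\ref{thm:upper} gives a one-parameter family of cloud algorithms. Theorem~\ref{thm:lower} shows that no cloud algorithm beats this family by more than polylogarithmic factors. That theorem concerns high accuracy, high dimension, step sizes at most $1/\beta$ and finite precision. The central finding is a fifth-power law. Whenever both aggregation intervals are nontrivial along the optimal family,
\[
R^5\,U\approx (Q\delta/\mu^2)^{3/2}.
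\]
The lower bound behind this law holds even if all edges have exactly the same loss. The reason is that client drift survives edge averaging, and then acts like a divergence between the edge and the cloud. To our knowledge, neither this trade-off nor the rate of Theorem~\ref{thm:upper} with unmodified clients and edges was known.

Several tools are borrowed. Our correction step resembles the parareal method \cite{Parareal}, and the outer loop is Nesterov's \cite{Nesterov}. The inner products along a local path are handled as in \cite{Khaled}. The lower bound uses Nesterov's chain \cite{Nesterov}, a random rotation \cite{WS}, and a diffusion estimate of Carne--Varopoulos type \cite{Carne}. The new ingredients are a doubling construction that makes the drift error relative rather than absolute, and instances in which the drift carries the clients away from the only informative region.

\section{Federated Learning Systems}
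In this section, we state the learning problem, define the class of protocols, and present the algorithm. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Matrix norms are operator norms.

\subsection{Learning Problem}
There are $L$ edge servers with disjoint client sets $\mathcal C^\ell$. Client $i$ has a loss $F_i$ on a Euclidean space. We write $\avg$ for averages weighted by dataset size. The edge loss is $F^\ell=\avg_{i\in\mathcal C^\ell}F_i$ and the global loss is $F=\avg_iF_i$, with minimizer $w^*$. We assume the following.
\begin{enumerate}
\item Each $F_i$ satisfies $\mu I\preceq\nabla^2F_i\preceq\beta I$, and $\nabla^2F_i$ is $Q$-Lipschitz, where $\mu,Q>0$.
\item For all $w$, $\ell$ and $i\in\mathcal C^\ell$,
\begin{align*}
\|\nabla F_i(w)-\nabla F^\ell(w)\|&\le\delta,\\
\|\nabla F^\ell(w)-\nabla F(w)\|&\le\Delta.
\end{align*}
\item $\|w^*\|\le B$.
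\end{enumerate}
These parameters are known to the cloud. Put $\lambda_\delta=\sqrt{Q\delta}$, $\lambda_\Delta=\sqrt{Q\Delta}$, and
\[
\chi=\beta/\mu,\qquad \chi_\delta=\lambda_\delta/\mu,\qquad \chi_\Delta=\lambda_\Delta/\mu .
\]

\subsection{HierFAVG with an Arbitrary Cloud}
\begin{definition}[Cloud-driven protocol]\label{def:protocol}
In each cloud round, the cloud chooses a starting model for every edge, and one schedule. A schedule consists of finitely many step sizes in $(0,1/\beta]$ and a set of aggregation times that includes the last step. Each client starts from its edge's model and takes gradient steps on its own loss. At each aggregation time, it uploads its model and replaces it by the average over its edge. The cloud then receives the final edge models, each with an arbitrary error of norm at most $\gamma$. The choices of the cloud and its output $\hat w$ are arbitrary randomized functions of what it has received.
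\end{definition}

A protocol has \emph{budget} $(R,U,K)$, where $1\le R\le U\le K$, if it never uses more than $R$ cloud rounds, $U$ uploads per client and $K$ local steps per client. It is \emph{$\eps$-accurate} if $\|\hat w-w^*\|\le\eps$ with probability at least $2/3$, for every instance in every dimension and for every choice of the errors. The errors may depend on the instance and on the history. They model finite precision, and $\gamma$ enters the lower bounds only through a logarithm.

The class contains HierFAVG with any adaptive choice of $\kappa_1,\kappa_2$ by the cloud, combined with any server optimizer. Two-layer FL is the case of one upload per cloud round.

\subsection{HierFAVG with Cloud Doubling}
The algorithm has one free parameter $r$, the target number of cloud rounds up to logarithms. Its range is
\[
r_0:=\max\{1,\min\{\chi,\chi_\Delta\}\}^{1/2}\le r\le\sqrt\chi .
\]
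Set $\lambda=\mu r^2$ and $\eta=1/(2\beta)$. Let $J$ be the largest positive integer with
\begin{equation}\label{eq:J}
\lambda\eta2^J\le\frac1{2000(J+1)^2},
\end{equation}
and let $J=0$ if there is none. Define
\begin{gather*}
n=2^J,\quad t=\eta n,\quad
\kappa_1=\min\Big\{n,\ 1+\Big\lfloor\frac{\lambda^2}{\eta\lambda_\delta^3}\Big\rfloor\Big\},\\
h=\sum_{s=1}^n\frac1s,\quad \tau=\frac t{4(J+1)},\quad
M=\Big\lceil\frac4{\sqrt{\mu\tau}}\Big\rceil ,
\end{gather*}
with $\kappa_1=n$ if $\delta=0$. Note that $h\le J+1$.

Let $T_k(x)$ be the global average after one ordinary HierFAVG round. In this round, all clients start at $x$ and take $k$ steps of size $\eta$, and the edges aggregate every $\kappa_1$ steps and at the end. In particular, $T_0(x)=x$ and $T_1(x)=x-\eta\nabla F(x)$.

Given $y$, define the \emph{doubling path} by $x_0=y$, $x_1=T_1(y)$ and
\begin{equation}\label{eq:path}
x_{k+s}=x_s+T_s(x_k)-T_s(y),\qquad 1\le s\le k,
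\end{equation}
for $k=1,2,4,\dots,n/2$. The two rounds in \eqref{eq:path} suffer almost the same drift, which cancels in their difference. Any single point of the path can be computed in $O(J+1)$ rounds. Algorithm~\ref{alg} uses its end point and the gradient at one random point.

\begin{algorithm}[t]
\caption{HierFAVG with Cloud Doubling}\label{alg}
\begin{algorithmic}[1]
\State $z\gets0$
\For{each of $\lceil\log_2(4B/\eps)\rceil$ stages}
\State $v\gets z$
\For{$q=0,\dots,M-1$}
\State $y\gets\big(q^2z+(2q+1)v\big)/(q+1)^2$
\State $(z,\hat g)\gets$ \Call{Doubling}{$y$}
\State $v\gets v-\tau(2q+1)\hat g/4$
\EndFor
\EndFor
\State \Return $z$
\Statex
\Function{Doubling}{$y$}
\State compute $x_1,x_2,x_4,\dots,x_n$ by \eqref{eq:path}
\State draw $s\in\{0,\dots,n-1\}$ with probability $\frac1{h(s+1)}$
\State compute $x_s$ recursively by \eqref{eq:path}
\State \Return $x_n$ and $h(s+1)\big(x_s-T_1(x_s)\big)/t$
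\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of Cloud Doubling}
In this section, we show that the doubling path is a gradient descent path of $F$ with small relative errors, and that such a path can be accelerated. The lemmas take $\gamma=0$. Finite precision is treated in the proof of Theorem~\ref{thm:upper}.

\subsection{Definitions}
\begin{itemize}
\item $S_k(x)$: the virtual centralized sequence, i.e., the result of $k$ gradient steps on $F$ of size $\eta$ from $x$.
\item $b_k(x)$: the drift of HierFAVG, defined by
\[
T_{k+1}(x)=T_k(x)-\eta\big[\nabla F(T_k(x))+b_k(x)\big].
\]
\item $g_s,e_s$: the gradient $g_s=\nabla F(x_s)$ and the error along the doubling path, defined by $x_{s+1}=x_s-\eta(g_s+e_s)$.
\end{itemize}
Gradient steps of size $\eta$ are nonexpansive, and so are $S_k$ and $T_k$. Put $t_1=\eta(\kappa_1-1)$. If $J\ge1$, then $r^2<\chi$, so $\lambda\ge\lambda_\Delta$. We also have $\lambda_\delta^3t_1\le\lambda^2$ and $t_1\le t\le1/\lambda$. Weighted geometric means of these two bounds give
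\begin{equation}\label{eq:t1}
\lambda_\delta t_1\le1,\qquad \lambda_\delta^2t_1\le\lambda,\qquad \lambda_\delta^3t_1\le\lambda^2 .
\end{equation}

\subsection{Convergence}
The first lemma is Landau's interpolation inequality.

\begin{lemma}\label{lem:landau}
At every point, $\|\nabla^2F^\ell-\nabla^2F\|\le2\lambda_\Delta$, and $\|\nabla^2F_i-\nabla^2F^\ell\|\le2\lambda_\delta$ for $i\in\mathcal C^\ell$.
\end{lemma}
\begin{proof}
The Hessian of $G=F^\ell-F$ is $2Q$-Lipschitz. For a unit vector $v$ and $\theta>0$, the vector $\nabla G(w+\theta v)-\nabla G(w-\theta v)$ is within $2Q\theta^2$ of $2\theta\nabla^2G(w)v$. Hence $\|\nabla^2G(w)v\|\le\Delta/\theta+Q\theta$. Take the infimum over $\theta$. The second bound has the same proof.
\end{proof}

We next bound the weight deviation, and also the dependence of the drift on the starting model.

\begin{lemma}[Drift]\label{lem:drift}
Let $J\ge1$ and $k\le n$. Then $\|T_k(x)-S_k(x)\|\le7\eta k\lambda^2/Q$ for all $x$, and $b_k$ is $54\lambda$-Lipschitz.
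\end{lemma}
\begin{proof}
Let $w_i$ be the model of client $i$ after $k$ steps, including any aggregation due at that time. Let $w^\ell$ be the edge average and $w=T_k(x)$ the global average. Averages below are over $i\in\mathcal C^\ell$.

Two clients of an edge both follow gradient descent on $F^\ell$ with gradient errors at most $\delta$. They agreed at most $\kappa_1-1$ steps ago. Hence $\|w_i-w_j\|$ and $\|w_i-w^\ell\|$ are at most $2\delta t_1$. Expand $\nabla F_i$ around $w^\ell$ and use $\avg\nabla^2F^\ell(w^\ell)(w_i-w^\ell)=0$. Lemma~\ref{lem:landau} and \eqref{eq:t1} give
\begin{align*}
\|\avg\nabla F_i(w_i)-\nabla F^\ell(w^\ell)\|
&\le4\lambda_\delta\delta t_1+2Q\delta^2t_1^2\\
&\le6\lambda_\delta^3t_1/Q\le6\lambda^2/Q .
\end{align*}
Since $\Delta\le\lambda^2/Q$, each $w^\ell$ follows gradient descent on $F$ with errors at most $7\lambda^2/Q$. So $\|w^\ell-S_k(x)\|\le7\eta k\lambda^2/Q$, which proves the first claim. It also gives
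\[
\|w_i-w\|\le2\delta t_1+14\lambda/Q\le16\lambda/Q .
\]

Let $H_i=\nabla^2F_i(w_i)$, $H^\ell=\avg H_i$ and $H=\nabla^2F(w)$. By Lemma~\ref{lem:landau}, $\|H^\ell-H\|\le18\lambda$. Within an edge, $\|H_i-H_j\|\le4\lambda_\delta+2Q\delta t_1\le6\lambda_\delta$.

Let $D_i=\partial w_i/\partial x$ and $D^\ell=\avg D_i$. A local step maps $D_i$ to $(I-\eta H_i)D_i$, and an aggregation maps it to $D^\ell$. Hence $\|D_i\|\le1$, and $\|D_i-D_j\|\le6\lambda_\delta t_1$ within an edge. Now
\begin{multline*}
\avg H_iD_i-HD^\ell=(H^\ell-H)D^\ell\\
+\avg(H_i-H^\ell)(D_i-D^\ell)
\end{multline*}
has norm at most $18\lambda+36\lambda_\delta^2t_1\le54\lambda$. The average of the left side over the edges is the Jacobian of $b_k$.
\end{proof}

\begin{lemma}[Relative error]\label{lem:path}
For every $y$ and every $s<n$,
\[
\|e_s\|\le58J\lambda\max_{k\le n}\|x_k-y\| .
\]
\end{lemma}
\begin{proof}
We have $e_0=0$, so assume $J\ge1$. Put $\vartheta=7\eta\lambda^2/Q$ and $d_s=\|x_s-S_s(y)\|$. In \eqref{eq:path}, replace $T_s$ by $S_s$ twice, using Lemma~\ref{lem:drift}. Since $S_{k+s}=S_s\circ S_k$, this gives
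\[
d_{k+s}\le d_s+d_k+2\vartheta s .
\]
As $d_0=d_1=0$, induction yields $d_s\le\vartheta j2^j$ for $s\le2^j$. So for $s\le n/2$, by \eqref{eq:J},
\begin{equation}\label{eq:close}
\|x_s-T_s(y)\|\le\vartheta Jn/2\le4\lambda/Q .
\end{equation}

Let $k\le n/2$ be a power of two and $0\le s<k$. Write $o=T_s(y)$, $u=x_s-o$ and $u'=T_s(x_k)-o$. Identity \eqref{eq:path} also holds for $s=0$, and it says that $x_{k+s}=o+u+u'$. Subtracting it at $s$ and $s+1$ gives
\begin{align*}
e_{k+s}={}&e_s+b_s(x_k)-b_s(y)+\nabla F(o+u)\\
&+\nabla F(o+u')-\nabla F(o)-\nabla F(o+u+u').
\end{align*}
The four gradients form a second difference, of norm at most $Q\|u\|\|u'\|$. Also $\|u'\|\le\|x_k-y\|$. By Lemma~\ref{lem:drift} and \eqref{eq:close},
\[
\|e_{k+s}\|\le\|e_s\|+58\lambda\|x_k-y\| .
\]
An index below $n$ has at most $J$ nonzero binary digits, so the claim follows.
\end{proof}

\begin{remark}
The deviation bounds of \cite{Liu} do not shrink near $w^*$, which causes an error floor. The error in Lemma~\ref{lem:path} is proportional to the displacement of the path, and it vanishes at $y=w^*$.
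\end{remark}

Let $\varphi(w)=\frac1n\sum_{s<n}[F(x_s)+\ip{g_s}{w-x_s}]$. This is an affine lower bound on $F$.

\begin{lemma}[Descent]\label{lem:descent}
The output of \textsc{Doubling}$(y)$ satisfies $\E\hat g=\nabla\varphi$ and
\[
F(x_n)\le\varphi(y)-\frac\tau2\,\E\|\hat g\|^2 .
\]
\end{lemma}
\begin{proof}
With all sums and maxima over $s<n$, put
\[
W=\eta^2\sum(s+1)\|g_s\|^2,\qquad P=\eta\sum\|g_s\|,
\]
and $\bar e=t\max\|e_s\|$. Since $\hat g=h(s+1)g_s/n$ for the sampled $s$, we have $\E\hat g=\nabla\varphi$ and $\E\|\hat g\|^2=hW/t^2$. By Cauchy--Schwarz, $P^2\le hW$.

Let $\alpha=58J\lambda t$, so that $\alpha h\le1/32$ by \eqref{eq:J}. Lemma~\ref{lem:path} gives $\bar e\le\alpha(P+\bar e)$, and hence $\bar e\le2\alpha P$. By smoothness,
\[
F(x_s)-F(x_{s+1})\ge\eta\big(\tfrac34\|g_s\|^2+\tfrac12\ip{g_s}{e_s}-\tfrac14\|e_s\|^2\big).
\]
Multiplying by $\eta(s+1)$ and summing,
\[
\eta\sum[F(x_s)-F(x_n)]\ge\tfrac34W-\tfrac12P\bar e-\tfrac14\bar e^2 .
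\]
Next, $2\sum_{j<s}\ip{g_s}{g_j}\ge-\sum\|g_s\|^2$, so
\[
\eta\sum\ip{g_s}{y-x_s}\ge-\tfrac12W-P\bar e .
\]
Adding the last two bounds,
\[
t[\varphi(y)-F(x_n)]\ge\tfrac14W-4\alpha P^2\ge\tfrac18W .
\]
Finally, $W/(8t)=\frac t{8h}\E\|\hat g\|^2\ge\frac\tau2\E\|\hat g\|^2$.
\end{proof}

We can now state the convergence theorem. Define
\[
U^*(r)=r+\min\{\chi/r,\ \chi_\delta^3/r^5\}.
\]

\begin{theorem}[Achievability]\label{thm:upper}
Under the assumptions of Section~II-A, let $0<\eps\le B$, $\gamma\le c\eps/\chi^3$ and $r\in[r_0,\sqrt\chi]$. Then Algorithm~\ref{alg} is $\eps$-accurate. With $\Lambda_0=C\log^3(2\chi)\log(2B/\eps)$, it uses at most $\Lambda_0r$ cloud rounds, $\Lambda_0U^*(r)$ uploads and $\Lambda_0\chi/r$ local steps.
\end{theorem}
\begin{proof}
\emph{One iteration.} Put $A_q=\tau q^2/4$ and $a_q=A_{q+1}-A_q$, so that $a_q^2\le\tau A_{q+1}$. Let
\[
\Phi_q=A_q[F(z)-F(w^*)]+\tfrac12\|v-w^*\|^2
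\]
at the start of iteration $q$. Since $\varphi\le F$ is affine,
\[
A_qF(z)+a_qF(w^*)\ge A_{q+1}\varphi(y)+a_q\ip{\nabla\varphi}{w^*-v}.
\]
Given any current state, an iteration without errors therefore satisfies, by Lemma~\ref{lem:descent},
\[
\E\Phi_{q+1}-\Phi_q\le A_{q+1}[F(x_n)-\varphi(y)]+\tfrac{a_q^2}2\E\|\hat g\|^2\le0 .
\]

\emph{Finite precision.} The maps $T_s$ are nonexpansive. By induction in \eqref{eq:path}, the computed $x_{2^j}$ is within $(3\cdot2^j-2)\gamma$ of its exact value, and any computed $x_s$ is within $3n\gamma$. So $\hat g$ has error at most $5hn\beta\gamma$. The function $\sqrt{F-F(w^*)}$ is $\sqrt{\beta/2}$-Lipschitz. Also $a_q\le\sqrt{\tau A_M}$ and $h\sqrt{\tau\beta}\le n$. Minkowski's inequality now gives
\[
(\E\Phi_{q+1})^{1/2}\le(\E\Phi_q)^{1/2}+C\sqrt{A_M\beta}\,n^2\gamma .
\]
We have $\mu A_M\ge4$ and $n\le2\chi$. Since $\tau\ge1/(8\beta)$, also $M\le C\sqrt\chi$. By strong convexity, a stage maps the root mean square error $D$ of $z$ to at most $D/2+C\chi^3\gamma$. The final value is at most $\eps/2$, so Markov's inequality gives success probability at least $3/4$.

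\emph{Costs.} A call of \textsc{Doubling} uses at most $4J+2$ rounds and $4n$ local steps. It thus uses at most $4n/\kappa_1+4J+2$ uploads. The choice of $J$ gives $c/(J+1)^2\le\lambda t\le1$. Hence
\[
n\le2\chi/r^2,\qquad M\le Cr(J+1)^{3/2},
\]
and $J+1\le C\log(2\chi)$. Moreover,
\[
n/\kappa_1\le\min\{n,\ 1+t\lambda_\delta^3/\lambda^2\}\le\min\{n,\ 1+\chi_\delta^3/r^6\}.
\]
Multiply by $M$ and by the number of stages.
\end{proof}

\section{Lower Bounds for Cloud-Driven Protocols}
In this section, we show that the costs in Theorem~\ref{thm:upper} are necessary. We consider a \emph{balanced} system, in which $L$ is even, all edges have the same even number of clients, and all clients have equal weight. We assume
\begin{equation}\label{eq:regime}
0<\gamma\le\eps\le c\min\{B,\mu/Q\},
\end{equation}
and put $\Lambda=\ln(\beta/(Q\gamma))$, so that $\Lambda\ge1+\ln\chi$.

The solution will be encoded in a chain that is visible only inside a ball. A round that spends time $\sigma$ in the ball reveals about $\sqrt\sigma$ links of the chain. Drift expels the clients from the ball unless the edges aggregate often.

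\subsection{Definitions}
Fix $\lambda\ge8\mu$, to be chosen later, and put $\nu=\mu/\lambda$. Let $m$ be the largest even integer with $m^2\le1/(2\nu)$. The variable is $z=(y,s,p)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Given orthonormal $u_1,\dots,u_m\in\mathbb R^d$, write $y_j=\ip y{u_j}$ and
\[
\Gamma(y)=\tfrac12\sum_{j<m}(y_j-y_{j+1})^2 .
\]
To \emph{truncate at $m'$} means to replace $y_j$ by $0$ in this formula for all $j>m'$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $a\ge1$, define $v$ by $v(0)=v'(0)=0$ and $v''(x)=\min\{(x-\frac14)_+,a\}$. For $0<\xi\le\nu/4$, let
\begin{multline*}
f(z)=\tfrac\nu2\|z\|^2-\xi y_1+\psi(\|z\|)\Gamma(y)\\
+C_1v(\|z\|)+\tfrac12s^2+\tfrac12a^3p^2 .
\end{multline*}
Here $C_1$ is a large absolute constant, and we put $C_2=3(2+4C_1)^2$. We use three instances, each with global loss $f$.
\begin{itemize}
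\item[(H)] $a=1$, and every client holds $f$.
\item[(E)] $a=1$. The clients of half of the edges hold $f+C_2s$, and the other clients hold $f-C_2s$.
\item[(C)] $a\ge10C_2$. In every edge, half of the clients hold $f_+$ and half hold $f_-$, where
\[
f_\pm=f\pm\big[C_2a^2p-a\,p\,s\,\psi(\|z\|/a)\big].
\]
\end{itemize}
In (C), the two types of clients move in opposite directions along $p$. After a time of order $a^{-3}$, both are pushed in the same direction along $s$. Averaging undoes the first motion but not the second.

\begin{lemma}\label{lem:regular}
For a suitable $C_1$, every client loss $g$ has the following properties. They remain true if $\Gamma$ is replaced by any convex quadratic form in $y$ with Hessian at most $4I$.
\begin{enumerate}
\item $\nu I\preceq\nabla^2g\preceq Ca^3I$, and $\nabla^2g\succeq I$ where $\|z\|\ge1$. The function $g-\frac12a^3p^2$ is $Ca$-smooth, and $\nabla^2g$ is $C_3$-Lipschitz for an absolute $C_3\ge1$.
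\item $\|\nabla g-\nabla f\|\le Ca^2$.
\item $\nabla_yg=\omega(z)y-\xi u_1+\psi(\|z\|)\nabla\Gamma(y)$, for a scalar $\omega(z)\in[\nu,Ca]$.
\item In (E) and (C), the minimizer $z^\circ=(y^\circ,s^\circ,p^\circ)$ of $g$ satisfies $|s^\circ|\ge3$, $|p^\circ|\le C/a$ and $\|z^\circ\|\le C$. In (E), $p^\circ=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x=\|z\|$. The Hessian of $v(\|z\|)$ is
\[
\frac{v'(x)}xI+\Big(v''(x)-\frac{v'(x)}x\Big)\frac{zz^\top}{x^2}.
\]
We have $0\le v'(x)/x\le v''(x)\le\min\{x,a\}$, and $v''$ is $1$-Lipschitz. So this Hessian is $C$-Lipschitz. For $x\ge\frac12$, integrating $v''$ over $[3x/4,x]$ gives
\begin{equation}\label{eq:radial}
v'(x)/x\ge\min\{x,a\}/16 .
\end{equation}
The term $\psi(x)\Gamma(y)$ has its first three derivatives bounded by $C$, and it is convex for $x\le\frac12$. By scaling, the derivative of order $j\le3$ of $aps\,\psi(x/a)$ is bounded by $Ca^{3-j}$. Where $x\le a/2$, this term is part of the convex form $\frac12s^2+\frac12a^3p^2\mp aps$.

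Thus the first cutoff contributes at most $C$ to the negative curvature and to $|\omega|$, and only where $x\ge\frac12$. The second contributes at most $Ca$, and only where $x\ge a/2$. By \eqref{eq:radial}, a large $C_1$ dominates both. This proves 1)--3).

For 4), it suffices in (C) to treat $f_+$, because $f_-(y,s,p)=f_+(y,s,-p)$. Delete the term $\psi\Gamma$ and replace $\psi(x/a)$ by $1$. The resulting function is strongly convex. At its minimizer, with $\omega=\nu+C_1v'(x)/x$,
\[
\omega y=\xi u_1,\quad(\omega+1)s=ap,\quad(\omega+a^3)p=as-C_2a^2 .
\]
Solving these equations gives $\|y\|\le\frac14$, $|p|\le2C_2/a\le\frac15$, and
\[
C_2/(\omega+1)^2\le|s|\le2C_2 .
\]
If $|s|<3$, then $x\le4$ and $\omega+1\le2+4C_1$, which contradicts the choice of $C_2$. So $3\le|s|\le x<a/2$. Near such a point the modified function equals $f_+$, so the point minimizes $f_+$. In (E), the last two equations become $(\omega+1)s=\mp C_2$ and $p=0$, and the same argument applies.
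\end{proof}

\emph{Scaling.} The actual client losses are $\lambda\rho^2g(w/\rho)$, with $\rho=C_3\lambda/Q$. By Lemma~\ref{lem:regular}, they satisfy the first two assumptions of Section~II-A if
\begin{equation}\label{eq:admissible}
\begin{gathered}
a^3\le c\beta/\lambda\ \text{ in all three instances},\\
\lambda\le c\lambda_\Delta\ \text{ in (E)},\qquad a\le c\lambda_\delta/\lambda\ \text{ in (C)}.
\end{gathered}
\end{equation}
We then call the instance \emph{admissible}. From now on we work with $z=w/\rho$. The accuracy becomes $\bar\eps=\eps/\rho$, the precision becomes $\bar\gamma=\gamma/\rho$, and step sizes satisfy $\eta\le\lambda/\beta$. We take $c$ in \eqref{eq:admissible} small enough that $\eta\nabla^2g\preceq I$, $\eta a^3\le1$ and $\eta(\omega+2)\le1$.

\emph{The solution.} Set $\xi=8\nu\sqrt m\,\bar\eps$. By \eqref{eq:regime}, $\bar\eps\le c\nu$, so $\xi\le\nu/4$. Let $y^*$ solve $\nu y+\nabla\Gamma(y)=\xi u_1$. Since $\|y^*\|\le\frac14$, the minimizer of $f$ is $(y^*,0,0)$. Summing coordinates of this equation gives
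\[
\nu\sum_iy_i^*=\xi,\qquad y_j^*-y_{j+1}^*=\nu\sum_{i>j}y_i^* .
\]
So all $y_j^*$ are positive, and any two differ by at most $m\xi\le\xi/(2\nu m)$. Each therefore lies between $\frac12$ and $\frac32$ times their mean $\xi/(\nu m)$. With the unit vector $u=\sqrt{2/m}\sum_{j>m/2}u_j$, we get
\begin{equation}\label{eq:solution}
\|y^*\|\le12\bar\eps,\qquad \ip{y^*}u\ge2\sqrt2\,\bar\eps .
\end{equation}
In particular, $\|w^*\|\le12\eps\le B$.

\emph{Exposure and load.} Consider one edge in one cloud round. A step is \emph{exposed} if some client of this edge starts it with $\|z\|<1$. The \emph{exposure} is the sum of the exposed step sizes. For a round with $k$ steps and $n_e$ edge aggregations, define its \emph{load} $X$ as $k\lambda/\beta$ in (H), as $0$ in (E), and as $n_e/a^3$ in (C).

\subsection{Lower Bounds}
\begin{lemma}[Expulsion]\label{lem:exposure}
Take an admissible instance, truncated or not, and any starting model and schedule. The exposure is at most $\bar\sigma:=C(\Lambda+X)$. At the first exposed step, all clients of the edge have norm at most $G:=C\chi$.
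\end{lemma}
\begin{proof}
All clients follow gradient descent on the $\nu$-strongly convex function $f$ with errors at most $Ca^2$. So the clients of an edge stay within $Ca^2/\nu\le C\chi$ of each other, which gives the second claim. In (H), the exposure is at most $X$.

Consider (C), and let $z^\circ$ minimize $f_+$. Let $z_\pm(k)$ be the models of the two client types before step $k$. Let $\pi_k$ be the product of $1-\eta_ja^3$ over the steps $j$ taken since the last aggregation or the start. We compare with the reference points
\[
\bar z_\pm(k)=\big(y^\circ,\ s^\circ,\ \pm(1-\pi_k)p^\circ\big),
\]
and put $E_k=\max_\pm\|z_\pm(k)-\bar z_\pm(k)\|$. An aggregation resets $\pi$ to $1$. This replaces both reference points by their average, so it does not increase $E$.

Now consider a local step. We have $\bar z_+(k)=z^\circ-(0,0,\pi_kp^\circ)$ and $\nabla f_+(z^\circ)=0$. Since $f_+-\frac12a^3p^2$ is $Ca$-smooth, a gradient step from $\bar z_+(k)$ lands within $C\eta_ka\pi_k|p^\circ|\le C\eta_k\pi_k$ of the next reference point. The same holds for $f_-$.

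A reference point has norm at least $3$. Any segment that starts there has at least half of its length outside the unit ball. The mean Hessian along the segment is thus at least $I/2$, and
\[
E_{k+1}\le(1-\eta_k/2)E_k+C\eta_k\pi_k .
\]
By concavity of the logarithm,
\[
\ln\frac{1+E_{k+1}}{1+E_k}\le-\frac{\eta_kE_k}{2(1+E_k)}+C\eta_k\pi_k .
\]
At an exposed step $E_k\ge2$, so the first term on the right is at most $-\eta_k/3$. Between consecutive aggregations, $\sum\eta_ka^3\pi_k$ telescopes to at most $1$. Sum from the first exposed step, where $E_k\le G+C$. The exposure is at most $3\ln(G+C)+Cn_e/a^3$, as claimed.

In (E), all clients of the edge coincide. The same argument applies with their minimizer as a constant reference point, and without the term $C\eta_k\pi_k$.
\end{proof}

We may take $\bar\sigma,G\ge1$. Put $\zeta=c\bar\gamma/\chi^3$, so that $\ln(1/\zeta)\le C\Lambda$. Let $y^\perp$ be the component of $y$ orthogonal to $u_1,\dots,u_{m_0}$. Call a point \emph{$m_0$-blind} if $|y_j|\le\zeta\|y^\perp\|$ for all $j>m_0$.

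\begin{lemma}[Slow discovery]\label{lem:slow}
Suppose that an edge of an admissible instance starts a round at an $m_0$-blind point, where $m_0\ge1$, and that
\[
m':=m_0+\big\lceil\sqrt{\bar\sigma}\,(2+\ln(1/\zeta))\big\rceil<m .
\]
Then truncation at $m'$ changes every client model in this round by at most $\bar\gamma$.
\end{lemma}
\begin{proof}
Follow the truncated run. Until its first exposed step, Lemma~\ref{lem:regular} shows that each client's $y^\perp$ is a multiple of the initial one. At that step, therefore, $|y_j|\le G$ for all $j$, and $|y_j|\le G\zeta$ for $j>m_0$.

Let $\theta=\bar\sigma^{-1/2}$, and let $\sigma$ be the exposure accumulated so far. We claim that from then on every client satisfies
\[
|y_j|\le Y_j:=G\big(\zeta+e^{2\theta^2\sigma-\theta(j-m_0)}\big).
\]
This holds initially, and averaging preserves it. A local step combines coordinates with nonnegative coefficients, because $\eta(\omega+2)\le1$. For $2\le j\le m'$, the new $|y_j|$ is thus at most
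\[
Y_j+\eta\psi\,(Y_{j-1}-2Y_j+Y_{j+1})\le Y_j+2\theta^2\eta\psi\,(Y_j-G\zeta).
\]
Here $\psi\le1$, and $\psi=0$ unless the step is exposed. So the growth of $\sigma$ covers this increase. For $j=1$, the new value is at most $(1-\eta\nu)Y_1+\eta\xi\le Y_1$, since $Y_2\le Y_1$ and $Y_1\ge1$. For $j>m'$, the coordinate only shrinks. This proves the claim.

By Lemma~\ref{lem:exposure} and the choice of $m'$, we obtain $|y_j|\le2G\zeta$ for $j\ge m'$. Truncation changes $\Gamma$ by a bounded quadratic form in these coordinates, and it changes the loss only inside the unit ball. Along the truncated run, the true and truncated gradients therefore differ by at most $C\sqrt m\,G\zeta$. True gradient steps contract by $1-\eta\nu$. Hence the two runs differ by at most $C\sqrt m\,G\zeta/\nu\le\bar\gamma$.
\end{proof}

\begin{theorem}[Converse]\label{thm:lower}
Consider a balanced system and assume \eqref{eq:regime}. Every $\eps$-accurate cloud-driven protocol for the class of Section~II-A, with budget $(R,U,K)$, satisfies
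\begin{align}
R&\ge c\,\Lambda^{-3/2}\min\{\chi,\chi_\Delta\}^{1/2},\label{eq:R}\\
K&\ge c\,\Lambda^{-3}\,\chi/R,\label{eq:K}\\
U&\ge c\,\Lambda^{-9}\min\{\chi/R,\ \chi_\delta^3/R^5\}.\label{eq:U}
\end{align}
The hard instances have dimension polynomial in $L$ and $\beta/(Q\gamma)$.
\end{theorem}
\begin{proof}
Set $\lambda=C_4\mu R^2\Lambda^3$ for a large constant $C_4$. We first show that the protocol fails on an admissible instance if its budget forces the total load to be at most $R$.

Draw $u_1,\dots,u_m$ as a uniformly random orthonormal frame, and fix the cloud's random seed. Simulate the protocol as follows, with $m_0=1$. In round $q$, the schedule determines the load $X_q$. Let $m_q$ be the index $m'$ that Lemma~\ref{lem:slow} assigns to $m_{q-1}$ and $X_q$. Answer with the exact edge models of the instance truncated at $m_q$. By Cauchy--Schwarz, all these indices are at most
\[
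1+C\Lambda\sum_q\sqrt{\Lambda+X_q}\le CR\Lambda^{3/2}\le m/2,
\]
because $m\ge c\sqrt{C_4}\,R\Lambda^{3/2}$.

The index $m_{q-1}$ is a stopping time for the sequence $u_1,u_2,\dots$. The cloud's choices in round $q$ depend only on $u_1,\dots,u_{m_{q-1}}$. Given these vectors, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Chebyshev's inequality, a given starting model fails to be $m_{q-1}$-blind with probability at most $m/((d-m)\zeta^2)$. The same holds for the output and the last index. Take $d\ge m+10(RL+1)m/\zeta^2$. Then all these points are blind with probability at least $9/10$.

On that event, Lemma~\ref{lem:slow} shows that every simulated answer is within $\bar\gamma$ of the true one. Choose the errors so that the cloud receives the simulated answer whenever this is allowed. The real interaction then equals the simulation. Its output $\hat y$ satisfies $\ip{\hat y}u\le\zeta\sqrt m\,\|\hat y\|\le\|\hat y\|/13$. By \eqref{eq:solution}, an accurate output would have $\|\hat y\|\le13\bar\eps$ and $\ip{\hat y}u>\bar\eps$, which is impossible. So for some frame the success probability is at most $1/10$.

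We now apply this to the three instances.

Instance (E) has zero load, so it cannot be admissible. Thus $\lambda>c\min\{\beta,\lambda_\Delta\}$, which is \eqref{eq:R}.

If (H) is admissible, then $K\lambda/\beta>R$. Otherwise $\lambda>c\beta$, and $K\ge R>cR\beta/\lambda$. Both cases give \eqref{eq:K}.

For (C), take $a=c\min\{(\beta/\lambda)^{1/3},\lambda_\delta/\lambda\}$. If $a\ge10C_2$, the instance is admissible, so $U/a^3>R$. Otherwise $U\ge R\ge cRa^3$. In both cases
\[
U\ge cR\min\{\beta/\lambda,\ (\lambda_\delta/\lambda)^3\},
\]
which gives \eqref{eq:U}.
\end{proof}

\begin{remark}
In (C), all edge losses are equal, so \eqref{eq:U} holds for perfectly IID edges. In (E), all clients have the same Hessian at every point, so an additional assumption of Hessian similarity would not improve \eqref{eq:R}.
\end{remark}

The bound on $R$ alone persists when the lower layers are reprogrammed. Call a method a \emph{span method} if it starts at $0$, each edge queries its clients' gradients only in the span of the vectors it holds, edges exchange vectors only at the end of a cloud round, and the output lies in the span of the exchanged vectors. This permits momentum and control variates at every layer.

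\begin{proposition}\label{prop:span}
In a balanced system with $\eps\le c\min\{B,\mu/Q\}$, every $\eps$-accurate span method needs at least $c\min\{\chi,\chi_\Delta\}^{1/2}$ cloud rounds. This holds with exact arithmetic and unlimited $U$ and $K$.
\end{proposition}
\begin{proof}
We split the chain as in \cite{AS}. Take $\lambda=c\min\{\beta,\lambda_\Delta\}$ and $a=1$. At least one round is always needed, so we may assume $\lambda\ge8\mu$. For half of the edges, replace $\Gamma$ in $f$ by twice the sum of its terms with odd $j$. For the other half, use even $j$. Give every client its edge's loss. The global loss is $f$ and the divergence is at most $C$. By Lemma~\ref{lem:regular}, the scaled instance belongs to the class.

The gradients of an edge that lacks term $j$ preserve the span of $u_1,\dots,u_j$. Each edge lacks one of any two consecutive terms. So after $R$ rounds all vectors lie in the span of $u_1,\dots,u_{R+1}$. By \eqref{eq:solution}, accuracy requires $R+1>m/2$.
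\end{proof}

\section{Training Time and Energy}
In this section, we translate the two theorems into design guidelines. The statements concern the worst case over the class, and they ignore factors polylogarithmic in $\chi$, $B/\eps$ and $\mu/(Q\eps)$.

\subsection{Settings}
Consider a balanced system, with $\eps\le c\min\{B,\mu/Q\}$ and $\gamma=c\eps/\chi^3$. As in \cite{Liu}, each operation has a fixed cost. The training time and the energy of a device are
\begin{align*}
T&=K\,T^{comp}+U\,T^{edge}+R\,T^{cloud},\\
E&=K\,E^{comp}+U\,E^{comm}.
\end{align*}

\subsection{Results}
\begin{corollary}\label{cor}
In this setting, take any $\eps$-accurate cloud-driven protocol with budget $(R,U,K)$. For some $r\in[r_0,\sqrt\chi]$, Algorithm~\ref{alg} stays within this budget up to polylogarithmic factors. It therefore matches both $T$ and $E$, for all nonnegative unit costs.
\end{corollary}
\begin{proof}
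If $R\ge\sqrt\chi$, take $r=\sqrt\chi$ and use $K\ge U\ge R$. Otherwise take $r=\max\{R,r_0\}$. By \eqref{eq:R}, $r\le C\Lambda^{3/2}R\le C\Lambda^{3/2}U$. Since $r\ge R$, the bounds \eqref{eq:K} and \eqref{eq:U} cover the remaining terms of Theorem~\ref{thm:upper}.
\end{proof}

Table~\ref{tab} lists the resulting intervals, with $\kappa_2=n/\kappa_1$.

\begin{table}[t]
\centering
\caption{The optimal family when $1\le\chi_\delta\le\chi$, up to logarithms. Here $r\ge r_0$ and $r_1=(\chi_\delta^3/\chi)^{1/4}$. In every row, $R=r$ and $K=\chi/r$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Range of $r$ & $\kappa_1$ & $\kappa_2$ & $U$\\
\hline
$r\le r_1$ & $1$ & $\chi/r^2$ & $\chi/r$\\
\hline
$r_1\le r\le\sqrt{\chi_\delta}$ & $\chi r^4/\chi_\delta^3$ & $\chi_\delta^3/r^6$ & $\chi_\delta^3/r^5$\\
\hline
$\sqrt{\chi_\delta}\le r\le\sqrt\chi$ & $\chi/r^2$ & $1$ & $r$\\
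\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item \emph{The edge-cloud divergence sets the fewest cloud rounds.} This number is $r_0$. By Proposition~\ref{prop:span}, no span method improves on it, although Algorithm~\ref{alg} changes only the cloud. When $r_0=\sqrt{\chi_\Delta}$ lies in the middle row of Table~\ref{tab}, reaching it takes $\kappa_2\approx(\delta/\Delta)^{3/2}$.

\item \emph{Edge averaging does not reduce the least energy.} Up to constants, both $K$ and $U$ decrease as $r$ grows to $\min\{\chi,\chi_\delta\}^{1/2}$. From that point on $\kappa_1=n$, and Algorithm~\ref{alg} is a two-layer protocol. This does not contradict the experiments of \cite{Liu}, which compare plain averaging schemes on particular non-convex tasks.

\item \emph{Edge averaging buys time at a high price.} Suppose that $\Delta=0$, that $1\le\varrho:=T^{cloud}/T^{edge}\le\chi_\delta^3\le\chi$, and that computation time is negligible. By \eqref{eq:U} with $U=R$, two-layer protocols need $\sqrt{\chi_\delta}$ rounds. The fastest member of the family has $r=(\chi_\delta^3/\varrho)^{1/6}$. It is faster by a factor $\varrho^{1/6}$, and it makes $\varrho^{5/6}$ times as many uploads.

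\item \emph{That price comes from restricting edges to averaging.} Let $\Delta=0$ and $1\le\chi_\delta^3\le\chi$. With polylogarithmically many cloud rounds, every cloud-driven protocol needs $\chi_\delta^3$ uploads. A programmable edge can instead run Algorithm~\ref{alg} itself, treating each of its clients as an edge. By Theorem~\ref{thm:upper}, it needs one cloud round and only $\sqrt{\chi_\delta}$ uploads, with the same unmodified clients.
\end{enumerate}

\section{Conclusions}
For strongly convex, smooth losses with Lipschitz Hessians and bounded gradient divergences, we determined up to polylogarithmic factors the cloud rounds, uploads and local steps that the HierFAVG architecture needs at high accuracy. The cloud alone can remove the drift and reach the optimal number of cloud rounds. Saving cloud rounds through edge averaging, however, costs uploads according to a fifth-power law, until the clients upload after every step. The converse relies on finite precision, high dimension, and common step sizes of at most $1/\beta$. Stochastic gradients, non-convex losses, lower bounds at low accuracy and the exact logarithmic factors are not treated here.

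\end{document}
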